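\documentclass[10pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\T}{\mathbb{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\eps}{\varepsilon}
\newcommand{\pair}[2]{\langle #1,#2\rangle}

\title{Sharp convergence rates on arbitrary time scales for regular\\
variational problems with higher-order state constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We compare a smooth optimal control problem, with state constraints of a
common order $r\ge2$, to its version on a time scale of small graininess
$\mu\le h$. We assume that the constraints are inactive at the endpoints,
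and that independence, controllability, Legendre and second-order conditions
hold. The $L^2$ error of the control is then $O(h^{r/(2r-1)})$ on an
arbitrary time scale, and $O(h^{r/(2r-1-s)})$ if the graininess follows a
profile with $s\le r-1$ bounded derivatives. The exponents below one are
attained by every such problem that has a curved boundary arc with positive
multiplier density. If the constraints and their first $r-1$ total
derivatives are affine in the state, the error is $O(h)$ on every time scale.
\end{abstract}


\section{Introduction}

Variational problems with delta or nabla derivatives of order $r\ge2$ were
first studied on time scales with an affine jump operator \cite{FT,MT}.
Ferreira, Malinowska and Torres \cite{FMT} wrote the higher-order problem in
control form and obtained its Euler-Lagrange equation on all time scales. A
maximum principle with state constraints is also available \cite{BB}. So the
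optimality conditions do not need a regular jump operator. We ask whether
the same is true of the solutions: if the graininess is at most $h$, is the
minimizer within $O(h)$ of the classical one?

On a finite time scale this is a question about Euler's method. For state
constraints of first order, Dontchev and Hager \cite{DH} proved an $O(h)$
estimate in $L^2$. Bonnans and Festa \cite{BF} proved one in $L^\infty$ under
further hypotheses, which in one version allow variable steps. An obstacle
$y\ge\psi$ in a problem of order $r$ is, however, a state constraint of order
$r$. For such constraints there are second-order conditions and stability
results under smooth perturbations \cite{BH,Her}, but the published estimates
for Euler's method known to us do not apply. The contact set may have
infinitely many components \cite{Rob}. Moreover, a smooth obstacle is not
smooth for the delta calculus, since $(t^2)^\Delta=2t+\mu(t)$.

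We show that for $r\ge2$ the answer is negative, and we find the exact loss.
We treat nonlinear control problems under the regularity hypotheses
(H1)--(H4) below, with no assumption on the number of contact points and no
strict complementarity. The orders of the control error in $L^2$ are as
follows.
\begin{center}
\begin{tabular}{lcc}
time scale & order & $r=2$\\ \hline
arbitrary & $r/(2r-1)$ & $2/3$\\
graininess with $s\le r-1$ bounded derivatives & $r/(2r-1-s)$ & $2/3$ or $1$\\
constant step, halved once inside a curved arc & $(2r+1)/(4r-2)$ & $5/6$
\end{tabular}
\end{center}
Theorem~\ref{thm:upper} gives the first two rows. Theorem~\ref{thm:lower}
gives the third, and shows that each order below one is exact for
\emph{every} such problem with a curved boundary arc and a positive multiplier
density on it. In particular, a single change of step destroys first-order
convergence. Theorem~\ref{thm:flat} shows that there is no loss on any time
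scale when the constraints and their first $r-1$ total derivatives are affine
in the state. Every problem in our class can be rewritten in that form.


\section{Preliminaries}

We use the standard notation of the calculus on time scales \cite{BP}:
$\sigma$ is the forward jump, $\mu(t)=\sigma(t)-t$ the graininess, and
$x^\Delta$ the delta derivative. Throughout, $\T$ is a closed subset of
$[0,T]$ containing $0$ and $T$, and $h\in(0,1]$ is an upper bound for $\mu$.
The components of $[0,T]\setminus\T$ are called \emph{gaps}. For
$t\in[0,T]$ put
\[
\lfloor t\rfloor=\max(\T\cap[0,t]),\qquad F^\flat(t)=F(\lfloor t\rfloor),\qquad
\theta(t)=t-\lfloor t\rfloor,\qquad m(t)=\int_0^t\theta(s)\,ds .
\]
The Lebesgue delta integral of $F$ is the ordinary integral of $F^\flat$
\cite{CV}. We therefore identify bounded controls on $\T$ with the space
$\cU_\T$ of functions in $L^\infty(0,T)$ that are constant on each gap.
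A gap of length $\mu$ contributes $\mu^2/2$ to $m$, so that
\begin{equation}\label{eq:m}
\Bigl|m(t)-\frac12\int_0^t\mu^\flat(s)\,ds\Bigr|\le h^2 .
\end{equation}
For an integer $s\ge0$, we call $\T$ \emph{$s$-regular with constant $M$} if
there is a function $\omega$ with
\[
\|\omega\|_{W^{s,\infty}}\le M,\qquad \|\mu^\flat-h\omega\|_1\le Mh^2 .
\]
Every time scale is $0$-regular with $M=1$. If $s\ge1$ and
$\omega\in W^{s,\infty}$ takes values in $(0,1]$, the grid $t_0=0$,
$t_{j+1}=\min\{T,t_j+h\omega(t_j)\}$ is $s$-regular, with $M$ depending only on
$T$ and $\|\omega\|_{W^{s,\infty}}$.

Norms are taken on $(0,T)$ unless stated otherwise, and $H^r=W^{r,2}$.
Multipliers are row vectors. Inequalities and positive parts $(\cdot)^+$ are
componentwise. For a vector measure $\nu$ on $[0,T]$ we write
$\pair\nu\zeta=\sum_i\int\zeta^i\,d\nu_i$. Its total variation is $|\nu|$, and
its norm in the dual of $H^r$ is $\|\nu\|_{-r}$. Testing with a constant gives
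$|\nu|\le C\|\nu\|_{-r}$ for $\nu\ge0$. We attach to $\nu$ the functions
\[
\eta_j(t)=\int_{[t,T]}\frac{(s-t)^j}{j!}\,d\nu(s),\qquad
\eta=\eta_{r-1}\in W^{r-1,\infty}.
\]
By Taylor's formula,
\begin{equation}\label{eq:eta}
\pair\nu\varphi=\int_0^T\eta\,\varphi^{(r)}dt\qquad
\text{if }\varphi\in H^r,\quad\varphi(0)=\dots=\varphi^{(r-1)}(0)=0 .
\end{equation}


\section{Main results}

Let $f:\R^n\times\R^d\to\R^n$, $g:\R^n\to\R^k$, $\phi_0:\R^n\to\R$ and
$\phi:\R^n\to\R^l$ be of class $C^\infty$; the case $l=0$ is allowed. We study
the problem
\begin{equation}\tag{$P_\T$}
\begin{gathered}
\phi_0(x(T))\longrightarrow\min,\qquad x^\Delta=f(x,u),\quad x(0)=x_0,\\
\phi(x(T))=0,\qquad g(x(t))\le0\quad(t\in\T).
\end{gathered}
\end{equation}
Explicit dependence on $t$ and delta-integral costs are included by adding
states. Put $g_0=g$ and $g_{j+1}=g_j'f$. We assume that the constraints have
\emph{order $r\ge2$}, in the sense that $g_0,\dots,g_{r-1}$ do not depend on
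$u$. The function $g_r=g_r(x,u)$ is subject to (H2) below.

The state of $u\in\cU_\T$, interpolated linearly across the gaps, is the
solution $X=X_u$ of
\[
\dot X=f(X^\flat,u),\qquad X(0)=x_0 .
\]
Put $J_\T(u)=\phi_0(X(T))$, $\Phi_\T(u)=\phi(X(T))$, $G_\T(u)=g\circ X$, and
\[
\cL_\T(u,\nu,\lambda)=J_\T(u)+\lambda\Phi_\T(u)+\pair\nu{G_\T(u)}
\]
for a measure $\nu$ on $\T$. The costate $P$ of $(u,\nu,\lambda)$ is defined by
\begin{equation}\label{eq:P}
P(t)=(\phi_0+\lambda\phi)'(X(T))+\int_{[t,T]}d\nu\,g'(X)
+\int_{\{s:\lfloor s\rfloor\ge t\}}Pf_x(X^\flat,u)\,ds .
\end{equation}
It is constant on gaps. If $\dot Z=f_x(X^\flat,u)Z^\flat+b$ and $Z(0)=0$, then
Fubini's theorem gives
\begin{equation}\label{eq:dual}
(\phi_0+\lambda\phi)'(X(T))Z(T)+\pair\nu{g'(X)Z}=\int_0^TPb\,dt .
\end{equation}
Hence the $L^2$ gradient of $\cL_\T$ in $u$ is
$\nabla\cL_\T=Pf_u(X^\flat,u)$, which is constant on gaps. We call
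$(u,\nu,\lambda)$ an \emph{extremal} if $u$ is admissible for $(P_\T)$ and
\[
\nu\ge0,\qquad\pair\nu{G_\T(u)}=0,\qquad\nabla\cL_\T(u,\nu,\lambda)=0 .
\]
A \emph{weak local minimizer} is a local minimizer for the norm $\|u\|_\infty$.
For $\T=[0,T]$ we omit the subscript and write $x,p$ in place of $X,P$.

Fix an extremal $(\bar u,\bar\nu,\bar\lambda)$ on $[0,T]$ with $\bar u$
continuous. Bars mark the objects attached to it, and $\bar S=-g\circ\bar x$.
The second derivative of $\cL(\cdot,\bar\nu,\bar\lambda)$ at $\bar u$ is
\[
Q(v)=\int_0^T\bar pf''(\bar x,\bar u)[(z,v)]^2dt
+\pair{\bar\nu}{g''(\bar x)[z]^2}+(\phi_0+\bar\lambda\phi)''(\bar x(T))[z(T)]^2,
\]
where $\dot z=Az+f_u(\bar x,\bar u)v$, $z(0)=0$ and $A=f_x(\bar x,\bar u)$.
Our hypotheses are the following.
\begin{itemize}
\item[(H1)] For some $\tau<T$ we have $\bar S>0$ on $\{0\}\cup[\tau,T]$, and
$\Phi'(\bar u)$ maps $L^2(\tau,T)$ onto $\R^l$.
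\item[(H2)] For each $t$, the rows $\partial_ug^i_r(\bar x(t),\bar u(t))$ with
$\bar S^i(t)=0$ are linearly independent.
\item[(H3)] The matrix $\bar pf_{uu}(\bar x,\bar u)$ is uniformly positive definite.
\item[(H4)] $Q(v)>0$ for every nonzero $v\in L^2$ such that $\Phi'(\bar u)v=0$,
$\pair{\bar\nu}{G'(\bar u)v}=0$, and $(G'(\bar u)v)^i\le0$ on $\{\bar S^i=0\}$
for all $i$.
\end{itemize}

From now on $u=\bar u+v$ with $\|v\|_\infty\le\eps$, and $h\le h_0$. The number
$\eps$ is chosen small first, and $h_0$ afterwards. The positive constants
$C,c$ do not depend on $\T$, $h$ or $(u,\nu,\lambda)$. We write
\[
\beta=\|\nu-\bar\nu\|_{-r}+|\lambda-\bar\lambda|,\qquad\alpha=\frac{2r-2}{2r-1}.
\]


\subsection{Auxiliary estimates}

We have $G(u)^{(r)}=g_r(x_u,u)$, and the lower derivatives of $G(u)$ at $0$ do
not depend on $u$. Taylor's formula and Gronwall's inequality thus give the
usual estimates, for $\tilde u\in\{u,\bar u\}$:
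\begin{gather}
\|x_u-\bar x\|_\infty+\|G(u)-G(\bar u)\|_{H^r}\le C\|v\|_2,\label{eq:T1}\\
\|G(u)-G(\bar u)-G'(\tilde u)v\|_{H^r}+|\Phi(u)-\Phi'(\tilde u)v|
\le C\|v\|_\infty\|v\|_2,\label{eq:T2}\\
\|\nabla\cL(u,\nu,\lambda)-\nabla\cL(\bar u,\nu,\lambda)\|_2
\le C(1+|\nu|+|\lambda|)\|v\|_2,\label{eq:T3}\\
\Bigl|\int_0^T\nabla\cL(u,\bar\nu,\bar\lambda)v\,dt-Q(v)\Bigr|
+\Bigl|\cL(u,\bar\nu,\bar\lambda)-J(\bar u)-\tfrac12Q(v)\Bigr|
\le C\|v\|_\infty\|v\|_2^2.\label{eq:T4}
\end{gather}

We also use the classical alternative costate
$q=p-\sum_{j<r}\eta_jg_j'(x)$; see \cite{BH}. Put
$K(x,u,q,\eta)=qf(x,u)+\eta g_r(x,u)$. Since
$\frac{d}{dt}g_j'(x)=\partial_xg_{j+1}-g_j'f_x$, we get
\begin{equation}\label{eq:q}
-\dot q=K_x(x,u,q,\eta),\quad q(T)=(\phi_0+\lambda\phi)'(x(T)),\qquad
pf_u(x,w)=K_u(x,w,q,\eta)\ \text{ for all }w .
\end{equation}
By (H3) and the implicit function theorem, $\bar u$ is locally a smooth
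function of $(\bar x,\bar q,\bar\eta)$. If $\bar u\in W^{j,\infty}$ with
$j\le r-2$, then $\bar x,\bar q,\bar\eta\in W^{j+1,\infty}$. By induction,
\begin{equation}\label{eq:reg}
\bar u\in W^{r-1,\infty},\qquad\bar x\in W^{r,\infty}.
\end{equation}

By compactness there is $\gamma>0$ such that $\bar S>3\gamma$ on
$\{0\}\cup[\tau,T]$, and the rows in (H2) with $\bar S^i(t)\le3\gamma$ are
uniformly independent. Put $\Gamma_i=\{\bar S^i\le\gamma\}$.

\begin{lem}\label{lem:onto}
For $\zeta\in H^r$ and $\xi\in\R^l$ there is $w\in L^2$ with
$(G'(\bar u)w)^i=\zeta^i$ on $\Gamma_i$ for all $i$, $\Phi'(\bar u)w=\xi$, and
$\|w\|_2\le C(\|\zeta\|_{H^r}+|\xi|)$.
\end{lem}

\begin{proof}
Let $B_i\subset(0,\tau)$ be the union of the finitely many components of
$\{\bar S^i<2\gamma\}$ that meet $\Gamma_i$. Take $\chi_i\in C_c^\infty(B_i)$
equal to $1$ on $\Gamma_i$. If $z$ is the linearized state of $w$, then
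$y=G'(\bar u)w$ satisfies $y^{(j)}=g_j'z$ for $j<r$ and
$y^{(r)}=\partial_xg_rz+\partial_ug_rw$.

On each component of $B_i$ we require $y^i=\chi_i\zeta^i+(1-\chi_i)\Pi$. Here
$\Pi$ is the Taylor polynomial of degree $r-1$ of $y^i$ at the left endpoint,
which is determined by the value of $z$ there. It suffices to match the $r$th
derivatives. For $t<\tau$, let $w(t)$ be the least-norm solution of these
equations for the indices $i$ with $t\in B_i$. Between consecutive endpoints
of components this gives a linear differential equation for $z$ with bounded
coefficients. After finitely many steps $w$ is defined on $(0,\tau)$, with norm
at most $C\|\zeta\|_{H^r}$. On $(\tau,T)$ we choose $w$ by (H1).
\end{proof}

In the next lemma the same triple $(u,\nu,\lambda)$ is used on $\T$ and on $[0,T]$.

\begin{lem}\label{lem:mult}
Let $u\in\cU_\T$, and let $\nu\ge0$ with $\nu_i$ carried by $\T\cap\Gamma_i$. Then
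\begin{gather}
\|X-x\|_\infty+\|X^\flat-x\|_\infty\le Ch,\qquad
\|P-p\|_\infty+\|\nabla\cL_\T-\nabla\cL\|_\infty\le Ch(1+\beta),\label{eq:cons}\\
\beta\le C\|\nabla\cL_\T\|_2+C(1+\beta)(h+\|v\|_2).\label{eq:beta}
\end{gather}
If $\beta\le1$, then for almost every $t$, in the $C^1$ norm on the unit ball
about $\bar u(t)$,
\begin{equation}\label{eq:ham}
\|P(t)f_u(X^\flat(t),\cdot)-\bar p(t)f_u(\bar x(t),\cdot)\|_{C^1}
\le C(h+\|v\|_2+\beta^\alpha).
\end{equation}
\end{lem}

\begin{proof}
The first bound follows from $|X-X^\flat|\le Ch$ and Gronwall's inequality.
Let $Z$ be as in \eqref{eq:dual}, and let $z$ be its counterpart on $[0,T]$.
Since $\|Z-Z^\flat\|_1\le h\|\dot Z\|_1\le Ch\|b\|_1$, we have
$\|Z-z\|_\infty\le Ch\|b\|_1$. Also $|\nu|+|\lambda|\le C(1+\beta)$. So
\eqref{eq:dual} gives $|\int(P-p)b|\le Ch(1+\beta)\|b\|_1$ for all $b\in L^1$,
which proves \eqref{eq:cons}.

For $w$ as in Lemma~\ref{lem:onto},
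\[
\pair{\nu-\bar\nu}\zeta+(\lambda-\bar\lambda)\xi
=\int_0^T\nabla\cL(\bar u,\nu,\lambda)w\,dt .
\]
Thus $\beta\le C\|\nabla\cL(\bar u,\nu,\lambda)\|_2$, and \eqref{eq:beta}
follows from \eqref{eq:T3} and \eqref{eq:cons}.

Let $\beta\le1$. Then $\|\eta-\bar\eta\|_2\le C\beta$ by \eqref{eq:eta}, and
$\|\eta-\bar\eta\|_{W^{r-1,\infty}}\le C$. The Gagliardo-Nirenberg inequality
gives $\|\eta-\bar\eta\|_\infty\le C\beta^\alpha$. By \eqref{eq:q},
$\|q-\bar q\|_\infty\le C(\|v\|_2+\beta)$. Now \eqref{eq:ham} follows from
\eqref{eq:cons} and the last identity in \eqref{eq:q}.
\end{proof}

The next proof is the usual argument with Legendre forms; cf.\ \cite{BS}.

\begin{lem}\label{lem:coer}
If $\eps$ is small, then for every continuous $S\ge0$
\begin{equation}\label{eq:coer}
Q(v)+\pair{\bar\nu}S\ge c\|v\|_2^2-C\bigl(\|G(u)+S\|_\infty+|\Phi(u)|\bigr)^2.
\end{equation}
Moreover,
\begin{equation}\label{eq:growth}
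\|v\|_2^2\le C\bigl((J(u)-J(\bar u))^++\|G(u)^+\|_\infty+|\Phi(u)|\bigr).
\end{equation}
\end{lem}

\begin{proof}
Suppose that $(v_N,S_N)$ violates \eqref{eq:coer} with $\eps=c=1/N$ and $C=N$.
Then $a_N=\|v_N\|_2>0$. Since $|Q(v)|\le C\|v\|_2^2$, the bracket in
\eqref{eq:coer} is $o(a_N)$ and $\pair{\bar\nu}{S_N}=O(a_N^2)$. Along a
subsequence, $w_N=v_N/a_N$ converges weakly to some $w$, and
$G'(\bar u)w_N\to G'(\bar u)w$ uniformly. By \eqref{eq:T2},
\[
G'(\bar u)w_N=(\bar S-S_N)/a_N+o(1),\qquad\Phi'(\bar u)w_N=o(1).
\]
So $w$ satisfies the constraints in (H4). The form $Q$ is the sum of
$\int\bar pf_{uu}[v]^2$ and a sequentially weakly continuous form. Hence
$Q(w)\le\liminf Q(w_N)\le0$, and $w=0$. But then (H3) gives
$\liminf Q(w_N)>0$, a contradiction.

For \eqref{eq:growth}, take $S=G(u)^+-G(u)$. By \eqref{eq:T4},
\[
\tfrac12Q(v)+\pair{\bar\nu}S\le J(u)-J(\bar u)
+C\bigl(\|G(u)^+\|_\infty+|\Phi(u)|+\eps\|v\|_2^2\bigr).
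\]
Apply \eqref{eq:coer} and decrease $\eps$.
\end{proof}

The time scale acts on the constraints through a linear operator $\Lambda$.
For a scalar Lipschitz function $w$, define
\[
\Lambda w=g'(\bar x)e,\qquad\text{where}\quad
\dot e=A(e-w'\dot{\bar x}),\quad e(0)=0 .
\]
Let $\Xi$ be the fundamental matrix of $A$. The functions
$a=\Xi^{-1}A\dot{\bar x}$ and $\kappa=-g'(\bar x)A\dot{\bar x}$ are Lipschitz by
\eqref{eq:reg}. Integration by parts gives
\begin{equation}\label{eq:Lam}
(\Lambda w)(t)=\kappa(t)w(t)
+g'(\bar x(t))\,\Xi(t)\Bigl(a(0)w(0)+\int_0^t\dot a\,w\,ds\Bigr).
\end{equation}
From \eqref{eq:Lam}, and from \eqref{eq:reg} and the equation for $e$, we get
\begin{equation}\label{eq:Lam2}
\|\Lambda w\|_\infty\le C\|w\|_\infty,\qquad
\|\Lambda w\|_{H^r}\le C\|w'\|_{H^{r-1}} .
\end{equation}


\subsection{The error estimate}

An extremal of $(P_\T)$ is called \emph{nearby} if $\|u-\bar u\|_\infty\le\eps$.
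Its \emph{error} is
\[
\mathcal E=\|u-\bar u\|_2+\|X_u-\bar x\|_\infty
+\|\nu-\bar\nu\|_{-r}+|\lambda-\bar\lambda| .
\]

\begin{thm}\label{thm:upper}
Assume {\rm(H1)--(H4)}. There are $\eps,h_0,C>0$ such that the following holds
on every time scale with $\mu\le h\le h_0$.
\begin{itemize}
\item[\rm(i)] There is a nearby extremal whose control is a weak local
minimizer of $(P_\T)$.
\item[\rm(ii)] Every nearby extremal satisfies
$\|u-\bar u\|_\infty\le C(h+\mathcal E)^\alpha$ and
\[
\mathcal E\le Ch+C\inf_{w\in H^r}
\bigl(\|w'\|_{H^{r-1}}+\|m-w\|_\infty^{1/2}\bigr).
\]
\item[\rm(iii)] If $\T$ is $s$-regular with constant $M$, where $0\le s\le r-1$,
then $\mathcal E\le C_Mh^{r/(2r-1-s)}$. In particular,
$\mathcal E\le Ch^{r/(2r-1)}$ with no condition on $\T$.
\end{itemize}
\end{thm}

\begin{proof}
\emph{Step 1: an energy inequality.} We regard a nearby extremal as an
approximate extremal of the continuous problem. We then use the monotonicity
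of complementarity, as is done for obstacle problems in \cite{Falk}.

The measure $\nu_i$ is carried by $\T\cap\{G_\T^i(u)=0\}\subset\Gamma_i$. So
\eqref{eq:beta}, \eqref{eq:T1} and \eqref{eq:cons} give
\begin{equation}\label{eq:beta2}
\beta\le\mathcal E\le C(h+\|v\|_2)\le1 .
\end{equation}
By \eqref{eq:cons}, $\|\nabla\cL(u,\nu,\lambda)\|_\infty+|\Phi(u)|\le Ch$.

Since $X^\flat=X-\theta f(X^\flat,u)$, the difference $e=X-x_u=O(h)$ satisfies
\[
\dot e=f_x(x_u,u)\bigl(e-\theta f(x_u,u)\bigr)+O(h^2)
=A(e-\theta\dot{\bar x})+O\bigl(h^2+h\|v\|_2+h|v(t)|\bigr).
\]
Let $S$ equal $-G_\T(u)$ on $\T$ and be interpolated linearly across the gaps.
Then $S\ge0$ and $\pair\nu S=0$. As $X$ is affine on gaps, $S=-g(X)+O(h^2)$.
Since $\theta=m'$, Gronwall's inequality gives
\begin{equation}\label{eq:exp}
\|G(u)+S+\Lambda m\|_\infty\le C(h^2+h\|v\|_2).
\end{equation}
In particular $\|G(u)+S\|_\infty\le Ch$. Next,
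\[
\int_0^T\nabla\cL(u,\nu,\lambda)v\,dt
=\int_0^T\nabla\cL(u,\bar\nu,\bar\lambda)v\,dt
+\pair{\nu-\bar\nu}{G'(u)v}+(\lambda-\bar\lambda)\Phi'(u)v .
\]
The left side is $O(h\|v\|_2)$. Using \eqref{eq:T2}, \eqref{eq:T4} and
\eqref{eq:beta2}, we obtain
\[
Q(v)+\pair{\nu-\bar\nu}{G(u)+\bar S}\le C\bigl(h^2+h\|v\|_2+\eps\|v\|_2^2\bigr).
\]
Insert \eqref{eq:exp}, and note that
$\pair{\nu-\bar\nu}{\bar S-S}=\pair\nu{\bar S}+\pair{\bar\nu}S$. For small $\eps$,
\eqref{eq:coer} and Young's inequality yield
\begin{equation}\label{eq:key}
c\|v\|_2^2+\pair\nu{\bar S}\le Ch^2+\pair{\nu-\bar\nu}{\Lambda m}.
\end{equation}
We also take $\eps$ so small that $\bar p(t)f_{uu}(\bar x(t),w)\ge cI$ for
$|w-\bar u(t)|\le\eps$. This fixes $\eps$.

\emph{Step 2: proof of {\rm(ii)} and {\rm(iii)}.} The measure $\nu-\bar\nu$ is
small in the dual of $H^r$ and bounded in total variation. By \eqref{eq:Lam2},
for every $w\in H^r$,
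\[
|\pair{\nu-\bar\nu}{\Lambda m}|\le C\beta\|w'\|_{H^{r-1}}+C\|m-w\|_\infty .
\]
With \eqref{eq:beta2} and \eqref{eq:key}, this bounds $\mathcal E$ as in (ii).
Also $c|v(t)|\le|\bar p(t)f_u(\bar x(t),u(t))|$, and $Pf_u(X^\flat,u)=0$. So
\eqref{eq:ham} bounds $\|v\|_\infty$.

Let $\T$ be $s$-regular and put $\Omega(t)=\frac h2\int_0^t\omega$. By
\eqref{eq:m}, $\|m-\Omega\|_\infty\le C_Mh^2$. Extend $\Omega$ to $\R$ with
$W^{s+1,\infty}$ norm at most $C_Mh$. Mollify it at the scale
$\ell=h^{1/(2r-1-s)}$, using a kernel whose moments of orders $1,\dots,s$
vanish. The result $w$ satisfies
\[
\|\Omega-w\|_\infty\le C_Mh\ell^{s+1}=C_M\ell^{2r},\qquad
\|w\|_{H^r}\le C_Mh\ell^{s+1-r}=C_M\ell^r .
\]
Since $h\le\ell^r$, this proves (iii).

\emph{Step 3: an admissible control.} Let
$\mathcal B=\{u\in\cU_\T:\|u-\bar u^\flat\|_\infty\le\eps/2\}$, and note that
$\|\bar u^\flat-\bar u\|_\infty\le Ch$. By Lemma~\ref{lem:onto} and density
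there are smooth $v_0,\dots,v_l$ such that the vectors $\Phi'(\bar u)v_j$,
$j\ge1$, are the standard basis of $\R^l$, while $\Phi'(\bar u)v_0=0$ and
$(G'(\bar u)v_0)^i\le-1$ on $\Gamma_i$. For $|\xi|\le\sqrt h$ put
\[
u_\xi=\Bigl(\bar u+\sqrt h\,v_0+\sum_{j\ge1}\xi_jv_j\Bigr)^\flat\in\mathcal B .
\]
Then $\Phi_\T(u_\xi)=\xi+O(h)$. By Brouwer's theorem, $\Phi_\T(u_\xi)=0$ for some
$\xi=O(h)$. For this $\xi$ and small $h$,
\[
G_\T(u_\xi)=-\bar S+\sqrt h\,G'(\bar u)v_0+O(h)\le0 .
\]
Thus the infimum $J_*$ of $J_\T$ over the admissible controls in $\mathcal B$
satisfies $J_*\le J(\bar u)+C\sqrt h$.

\emph{Step 4: proof of {\rm(i)}.} Fix $\T$ and a probability measure $\varrho$
whose support is $\T$. On $\mathcal B$, which is complete in $L^2$, consider
\[
\Psi_N=J_\T+\frac N2\Bigl(|\Phi_\T|^2+\int|G_\T^+|^2d\varrho\Bigr).
\]
Ekeland's principle \cite{Eke} gives $u_N\in\mathcal B$ with
$\Psi_N(u_N)\le J_*+1/N$ that minimizes $\Psi_N+\|\cdot-u_N\|_2/N$. Put
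$\nu_N=NG_\T(u_N)^+\varrho$ and $\lambda_N=N\Phi_\T(u_N)$, as rows. The gradient
of $\Psi_N$ at $u_N$ is $\nabla\cL_\T(u_N,\nu_N,\lambda_N)$. By the sum rule of
convex analysis there is $\rho_N$, with $\|\rho_N\|_2\le1/N$, such that almost
everywhere
\begin{equation}\label{eq:vi}
\bigl(P_Nf_u(X_N^\flat,u_N)+\rho_N\bigr)(w-u_N)\ge0
\qquad\text{whenever }|w-\bar u^\flat|\le\eps/2 .
\end{equation}

The bracket in $\Psi_N(u_N)$ tends to zero, and the functions $G_\T(u_N)$ are
uniformly Lipschitz. Hence $\max_\T|G_\T(u_N)^+|\to0$. For large $N$,
\eqref{eq:cons} and \eqref{eq:growth} now give $\|u_N-\bar u\|_2\le Ch^{1/4}$.
So Lemma~\ref{lem:mult} applies, and the set where $|u_N-\bar u^\flat|=\eps/2$
has measure at most $Ch^{1/2}$. On that set
$|\nabla\cL_\T|\le C(1+\beta_N)$, and off it $\nabla\cL_\T=-\rho_N$. From
\eqref{eq:beta} we get $\beta_N\le C/N+C(1+\beta_N)h^{1/4}$, so that
$\beta_N\le Ch^{1/4}$ for large $N$. By \eqref{eq:ham}, the function
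\[
w\longmapsto P_N(t)f(X_N^\flat(t),w)+\rho_N(t)w
\]
is uniformly convex on the ball in \eqref{eq:vi}, and $u_N(t)$ is its minimizer
there. Taking $w=\bar u(t)$ in \eqref{eq:vi} and using \eqref{eq:ham} again, we find
\begin{equation}\label{eq:int}
|u_N(t)-\bar u(t)|\le C\bigl(h^{\alpha/4}+|\rho_N(t)|\bigr).
\end{equation}

By \eqref{eq:P}, the $P_N$ are uniformly bounded and of uniformly bounded
variation. Along a subsequence, $X_N$ converges uniformly, $P_N$ pointwise,
$\rho_N\to0$ almost everywhere, $\nu_N\to\nu$ weakly$^*$, and
$\lambda_N\to\lambda$. The minimizers $u_N(t)$ therefore converge almost
everywhere to a control $u\in\mathcal B$. The limits of $X_N$ and $P_N$ are the
state and, almost everywhere, the costate of $(u,\nu,\lambda)$. The control $u$
is admissible and $J_\T(u)=J_*$. From $\pair{\nu_N}{G_\T(u_N)}\ge0$ we get
$\pair\nu{G_\T(u)}=0$. By \eqref{eq:int}, $u$ is interior to $\mathcal B$ in the
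$L^\infty$ norm when $h_0$ is small. It is therefore a weak local minimizer, and
the limit of \eqref{eq:vi} gives $\nabla\cL_\T(u,\nu,\lambda)=0$.
\end{proof}

\begin{rem}
The estimates apply to every weak local minimizer close enough to $\bar u$.
Indeed, the directions $v_0^\flat,\dots,v_l^\flat$ of Step~3 verify Robinson's
constraint qualification at such a point, so multipliers exist
\cite[Theorem~3.9]{BS}. We do not claim that the $L^\infty$ bound in (ii) is sharp.
\end{rem}


\subsection{Sharpness}

A nondegenerate compact interval $I_*\subset(0,T)$ is a \emph{curved boundary
arc} if, for some $i$,
\begin{itemize}
\item $\bar S^i=0$ on $I_*$, and the other constraints are inactive there;
\item $\bar\nu_i$ has on $I_*$ a density lying between two positive constants;
\item $(g^i)''(\bar x)[\dot{\bar x}]^2\ne0$ on $I_*$.
\end{itemize}

\begin{thm}\label{thm:lower}
Assume {\rm(H1)--(H4)}, and let $I_*$ be a curved boundary arc. The following
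holds for all small $h$.
\begin{itemize}
\item[\rm(a)] Let $0\le s\le r-2$. There is a finite time scale, $s$-regular with
a constant independent of $h$, on which every nearby extremal satisfies
\[
\|u-\bar u\|_2\ge c\,h^{r/(2r-1-s)} .
\]
All its steps, except possibly the last, lie between $h/4$ and $h$.
\item[\rm(b)] Fix an interior point $t_*$ of $I_*$. Let $\T$ consist of $0$, $T$,
and the points $t_*-jh$ and $t_*+jh/2$, $j=0,1,\dots$, that lie in $[0,T]$. Then
every nearby extremal satisfies
\[
c\,h^{(2r+1)/(4r-2)}\le\|u-\bar u\|_2\le C\,h^{(2r+1)/(4r-2)} .
\]
\end{itemize}
\end{thm}

\begin{proof}
Differentiate $g^i(\bar x)=0$ twice on $I_*$ and use $g'f_u=0$. This gives
$\kappa^i=(g^i)''(\bar x)[\dot{\bar x}]^2$, so $|\kappa^i|\ge c$ on $I_*$.

\emph{The time scales.} In case (a), put $\ell=h^{1/(2r-1-s)}$ and
\[
\omega(t)=\tfrac12+\tfrac14\ell^s\cos(t/\ell),\qquad t_0=0,\quad
t_{j+1}=\min\{T,t_j+h\omega(t_j)\}.
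\]
Then $\|\omega\|_{W^{s,\infty}}\le C$ and
$\|\mu^\flat-h\omega\|_1\le Ch^2(1+\ell^{s-1})$. So the grid is $s$-regular for
$s\ge1$, and for $s=0$ this is automatic. In case (b), put $\ell=h^{1/(2r-1)}$.
In both cases $h\le\ell^{r+1}$, and \eqref{eq:m} gives, uniformly in $t$,
\[
\text{(a)}\quad m=\tfrac h4t+\tfrac18\ell^{2r}\sin(t/\ell)+o(\ell^{2r}),\qquad
\text{(b)}\quad m=\tfrac h2t-\tfrac h4(t-t_*)^++O(h^2).
\]

A \emph{block} is an interval $I=(t_I-\pi\ell,t_I+\pi\ell)\subset I_*$, where
$t_I\in2\pi\ell\Z$ in case (a) and $t_I=t_*$ in case (b). There are at least
$c/\ell$ disjoint blocks in the first case and one in the second. Put
$F(\xi)=\frac18\sin\xi$ and $F(\xi)=-\frac14\xi^+$, respectively. Let $\zeta$ be
the image under $\Lambda$ of the linear term of $m$, so that
$\|\zeta\|_{H^r}\le Ch$. By \eqref{eq:Lam}, uniformly on all blocks,
\begin{equation}\label{eq:prof}
(\Lambda m)^i(t)=\zeta^i(t)
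+\ell^{2r}\kappa^i(t_I)F\Bigl(\frac{t-t_I}\ell\Bigr)+o(\ell^{2r}).
\end{equation}
Indeed, the integral in \eqref{eq:Lam} of the rest of $m$ is $o(\ell^{2r})$ in
case (a) by the Riemann-Lebesgue lemma, and it is $O(h\ell^2+h^2)$ in case (b).

\emph{The lower bounds.} We may assume $\|v\|_2\le\ell^r$. The right side of
\eqref{eq:exp} is then $o(\ell^{2r})$. Put $D=G^i(u)+\zeta^i$. Since $S^i=0$ on
the support of $\nu_i$, \eqref{eq:exp} and \eqref{eq:prof} give
\begin{equation}\label{eq:touch}
D(t)=-\ell^{2r}\kappa^i(t_I)F\Bigl(\frac{t-t_I}\ell\Bigr)+o(\ell^{2r}),
\qquad t\in I\cap\operatorname{supp}\nu_i .
\end{equation}
The continuous function $F$ is not a polynomial on $(-\pi,\pi)$. So there are
disjoint nondegenerate closed intervals $U_0,\dots,U_r\subset(-\pi,\pi)$ such
that the divided differences satisfy $|F[\xi_0,\dots,\xi_r]|\ge c$ whenever
$\xi_j\in U_j$. We claim that every block satisfies
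\begin{equation}\label{eq:block}
\|D^{(r)}\|_{L^2(I)}+\|\eta-\bar\eta\|_{L^2(I)}\ge c\,\ell^{r+1/2}.
\end{equation}

Suppose that each interval $t_I+\ell U_j$ contains a point $\tau_j$ of
$\operatorname{supp}\nu_i$. Then \eqref{eq:touch} and the Peano kernel formula give
\[
c\,\ell^r\le|D[\tau_0,\dots,\tau_r]|\le C\ell^{-1/2}\|D^{(r)}\|_{L^2(I)} .
\]
Otherwise $\nu_i$ vanishes on one of these intervals. Take a smooth
$\varphi\ge0$ supported in it, equal to $1$ on its middle third, with
$\|\varphi^{(r)}\|_2\le C\ell^{1/2-r}$. By \eqref{eq:eta},
\[
c\,\ell\le\int\varphi\,d(\bar\nu_i-\nu_i)
\le C\ell^{1/2-r}\|\eta-\bar\eta\|_{L^2(I)} .
\]
This proves \eqref{eq:block}.

Since $G^i(\bar u)=0$ on $I_*$, \eqref{eq:T1}, \eqref{eq:eta} and
\eqref{eq:beta2} give
\[
\|D^{(r)}\|_{L^2(I_*)}+\|\eta-\bar\eta\|_2\le C(h+\|v\|_2).
\]
Sum the squares of \eqref{eq:block} over the blocks. We get
$h+\|v\|_2\ge c\ell^r$ in case (a), and $h+\|v\|_2\ge c\ell^{r+1/2}$ in case (b).
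As $h\le\ell^{r+1}$, both lower bounds follow.

\emph{The upper bound in {\rm(b)}.} Let $w$ be the mollification of
$\frac h2t-\frac h4(t-t_*)^+$ by an even kernel supported in $[-\ell,\ell]$. Put
$V=[t_*-\ell,t_*+\ell]$. Then $\|w'\|_{H^{r-1}}\le Ch\ell^{3/2-r}$ and
$|m-w|\le Ch\ell\,\mathbf 1_V+Ch^2$. By \eqref{eq:Lam},
\[
|\Lambda(m-w)|\le Ch\ell\,\mathbf 1_V+C(h\ell^2+h^2).
\]
Testing $\nu+\bar\nu=2\bar\nu+(\nu-\bar\nu)$ with a bump function of width
$4\ell$ shows that its mass on $V$ is at most $C(\ell+\beta\ell^{1/2-r})$. Hence
\[
|\pair{\nu-\bar\nu}{\Lambda m}|\le C\bigl(h\ell^{3/2-r}\beta+h\ell^2+h^2\bigr)
\le C\bigl(\ell^{r+1/2}\beta+\ell^{2r+1}\bigr).
\]
Now \eqref{eq:beta2} and \eqref{eq:key} give $\|v\|_2\le C\ell^{r+1/2}$.
\end{proof}


\subsection{Flat constraints}

\begin{thm}\label{thm:flat}
Assume {\rm(H1)--(H4)}, and let $g_0,\dots,g_{r-1}$ be affine functions of $x$.
Then $\mathcal E\le Ch$ for every nearby extremal on every time scale with
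$\mu\le h\le h_0$.
\end{thm}

The function $\Lambda m$ is still rough in this case, but its roughness is
weighted by derivatives of $\bar S$. The following inequality lets us use this
for an arbitrary contact set. Its proof uses a decomposition of Fefferman-Phong
type \cite{FP} and weighted Fekete points.

\begin{lem}\label{lem:weight}
Let $r\ge1$, and let $b\in W^{r,\infty}_{\rm loc}(\R)$ with $|b^{(r)}|\le1$. Let
$y$ have compact support, with $y^{(r)}$ a finite measure. Then, for $1\le j\le r$,
\[
\int|y^{(r-j)}b^{(j)}|\le C_r\Bigl(\int|b|\,|y^{(r)}|+\int|y|\Bigr).
\]
\end{lem}

\begin{proof}
By mollification we may take $y$ smooth. The case $j=r$ is trivial, and it
settles $r=1$. We use induction on $r$, and let $j<r$.

Put $\delta(t)=\max_{0\le i<r}|b^{(i)}(t)|^{1/(r-i)}$. The integrand on the left
vanishes where $\delta=0$. Let $\delta(t)>0$, with the maximum attained at
$i=k$. By Taylor's formula, on $I_t=[t-\delta(t)/3,t+\delta(t)/3]$ we have
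\[
|b^{(i)}|\le2\delta(t)^{r-i}\quad(0\le i\le r),\qquad
|b^{(k)}|\ge\tfrac12\delta(t)^{r-k}.
\]
So $\delta/\delta(t)$ lies between $1/2$ and $2$ on $I_t$. Choose a maximal
family of the $I_t$ that are disjoint after being shrunk by the factor $15$
about their centres. These intervals have bounded overlap, and their middle
thirds cover $\{\delta>0\}$. It therefore suffices to prove, for $I=I_t$ with
middle third $I'$, that
\[
\int_{I'}|y^{(r-j)}b^{(j)}|\le CR,\qquad R=\int_I\bigl(|by^{(r)}|+|y|\bigr).
\]
By scaling we may assume $\delta(t)=1$. If $k=0$, this is the classical
inequality for intermediate derivatives. Let $k\ge1$.

There are $z_1,\dots,z_k\in I$ with
\begin{equation}\label{eq:fek}
\prod_i|\xi-z_i|\le C|b(\xi)|,\qquad\xi\in I .
\end{equation}
To see this, fix $\vartheta>0$ and choose the points to maximize
$\prod_{i<i'}|z_i-z_{i'}|\big/\prod_i(|b(z_i)|+\vartheta)$. Their Lagrange
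polynomials satisfy $|L_i(\xi)b(z_i)|\le|b(\xi)|+\vartheta$. The interpolation
error formula then gives
\[
\frac1{2\,k!}\prod_i|\xi-z_i|\le\Bigl|b(\xi)-\sum_iL_i(\xi)b(z_i)\Bigr|
\le(k+1)\bigl(|b(\xi)|+\vartheta\bigr).
\]
Let $\vartheta\to0$ along a subsequence for which the points converge.

Each component of $I\setminus I'$ contains an interval of length $c$ at
distance at least $c$ from all the $z_i$. Let $U$ be the union of these two
intervals. On $U$ we have $|b|\ge c$, so $\|y\|_{W^{r,1}(U)}\le CR$. Take a
cutoff $\chi$ supported inside $I$, equal to $1$ on $I'$, with $\chi'$ supported
in $U$. Then $Y=\chi y^{(r-k)}$ satisfies $\int|bY^{(k)}|\le CR$.

Let $E$ solve $E^{(k)}=\operatorname{sign}Y$ and vanish at the $z_i$, counted
with multiplicity. By \eqref{eq:fek}, $|E|\le C|b|$ on $I$. Hence
\[
\int|Y|=\Bigl|\int EY^{(k)}\Bigr|\le CR .
\]
For $j\ge k$, the claim follows by interpolating between $y$ and $y^{(r-k)}$ on
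$I'$. For $j<k$, apply the lemma of order $k$ to $Y$ and to $b/2$, continued
outside $I$ by its Taylor polynomials of degree $k-1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:flat}]
The matrices $g_j'$, $j<r$, are constant, and $g_j'A=g_{j+1}'$ for $j\le r-2$.
Let $e$ be the function in the definition of $\Lambda m$, and put $E_j=g_j'e$.
Then $E_0=\Lambda m$, $E_j(0)=0$, and
\[
\dot E_j=E_{j+1}+\theta\bar S^{(j+2)}\quad(j\le r-2),\qquad\dot E_{r-1}=O(h).
\]
Repeated integration by parts gives
\begin{equation}\label{eq:flat}
|\pair{\nu-\bar\nu}{\Lambda m}|\le Ch\beta+h\sum_i\sum_{j=1}^{r-1}
\int_0^T\bigl|(\eta^i-\bar\eta^i)^{(r-j)}(\bar S^i)^{(j+1)}\bigr|\,dt .
\end{equation}

Fix $i$ and put $b=(\bar S^i)'$. Since $\bar S^{(r)}=-g_r(\bar x,\bar u)$ is
Lipschitz, $b^{(r)}$ is bounded. The function $\bar S^i$ is nonnegative, and
positive at $0$ and $T$. So it extends to a nonnegative function on $\R$ with
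bounded second derivative, and Glaeser's inequality \cite{Gla} gives
$b^2\le C\bar S^i$. Consequently
\[
\int|b|\,d(\nu_i+\bar\nu_i)\le C\pair\nu{\bar S}^{1/2}.
\]
The function $\eta^i-\bar\eta^i$ vanishes on $[\tau,T]$. On a fixed
neighbourhood of $0$ it is a polynomial of degree less than $r$, so its
derivatives there are $O(\beta)$. Cut it off in that neighbourhood, extend $b$
to $\R$, and apply Lemma~\ref{lem:weight}. Then \eqref{eq:flat} becomes
\[
|\pair{\nu-\bar\nu}{\Lambda m}|\le Ch\bigl(\beta+\pair\nu{\bar S}^{1/2}\bigr).
\]
By \eqref{eq:beta2} and Young's inequality, both terms are absorbed by the left
side of \eqref{eq:key}, up to $Ch^2$. Thus $\|v\|_2\le Ch$.
\end{proof}


\subsection{Corollaries}

The loss of order can be avoided by changing the formulation before passing to
the time scale.

\begin{cor}
Assume {\rm(H1)--(H4)}. Add to $(P_\T)$ the states $w_0,\dots,w_{r-1}$, with
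\[
w_j^\Delta=w_{j+1}\quad(j\le r-2),\qquad w_{r-1}^\Delta=g_r(x,u),\qquad
w_j(0)=g_j(x_0),
\]
and replace $g(x)\le0$ by $w_0\le0$. For small $h$, on every time scale with
$\mu\le h$, the new problem has a weak local minimizer with
$\|u-\bar u\|_2\le Ch$.
\end{cor}

\begin{proof}
On $[0,T]$ we have $w_j=g_j(x)$, so the maps $J$, $\Phi$ and $G$ are unchanged.
The new components of $q$ vanish, so $K_{uu}$ is unchanged as well. Thus
(H1)--(H4) persist, and Theorems~\ref{thm:upper} and \ref{thm:flat} apply.
\end{proof}

We now return to the problem of \cite{FMT}, and add an obstacle:
\begin{equation}\label{eq:cov}
\int_0^TL\bigl(t,y,y^\Delta,\dots,y^{\Delta^r}\bigr)\Delta t\longrightarrow\min,
\qquad y\ge\psi\ \text{ on }\T .
\end{equation}
Here $y$ is scalar, $L$ and $\psi$ are smooth, and $y,\dots,y^{\Delta^{r-1}}$ are
prescribed at $0$ and $T$. To define the derivatives at $T$, one appends $r-1$
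points to $\T$.

\begin{cor}\label{cor:cov}
Let $r\ge2$, and let $\bar y\in C^r$ be admissible for \eqref{eq:cov} on
$[0,T]$, with $\bar y>\psi$ at $0$ and $T$. Assume that:
\begin{itemize}
\item the first variation at $\bar y$, on $H_0^r$, is a measure $\bar\nu\ge0$
carried by $\{\bar y=\psi\}$;
\item the second derivative of $L$ in its last argument is positive along $\bar y$;
\item the second variation is positive for every nonzero $\varphi\in H^r_0$ with
$\varphi\ge0$ on $\{\bar y=\psi\}$ and $\int\varphi\,d\bar\nu=0$.
\end{itemize}
Then, for small $h$, on every time scale with $\mu\le h$, problem
\eqref{eq:cov} has a weak local minimizer with
\[
\|(y^{\Delta^r})^\flat-\bar y^{(r)}\|_2\le Ch^{r/(2r-1)} .
\]
The bound improves to $Ch$ if $\sigma$ is affine on $\T\setminus\{T\}$, or if
$\psi$ is affine. The exponent $r/(2r-1)$ cannot be increased if, on some contact
interval, $\psi''\ne0$ and $\bar\nu$ has a density between two positive constants.
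\end{cor}

\begin{proof}
As in \cite{FMT}, take $u=y^{\Delta^r}$. The states are
$y,\dots,y^{\Delta^{r-1}}$, the time and the running cost. For $g=\psi(t)-y$ we
have $g_r=\psi^{(r)}(t)-u$ and $g''[\dot{\bar x}]^2=\psi''$. A chain of
integrators is controllable on every interval, which gives (H1) and the
multiplier $\bar\lambda$. The maps $G$ and $\Phi$ are affine, so $Q$ is the
second variation, and (H2)--(H4) hold. If $\sigma$ is affine, then $\T$ is
$(r-1)$-regular with an affine $\omega$ and a constant depending only on $T$. If
$\psi$ is affine, so are $g_0,\dots,g_{r-1}$. Apply
Theorems~\ref{thm:upper}--\ref{thm:flat}.
\end{proof}


\subsection{An example}

Consider a loaded beam resting on a parabola:
\begin{gather*}
\int_0^3\Bigl(\tfrac12(y^{\Delta\Delta})^2+24y\Bigr)\Delta t\longrightarrow\min,
\qquad y(t)\ge t^2,\\
y(0)=1,\quad y^\Delta(0)=-2,\quad y(3)=10,\quad y^\Delta(3)=8 .
\end{gather*}
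Let $d(t)$ be the distance from $t$ to $[1,2]$. On $[0,3]$ the function
$\bar y=t^2+2d^3-d^4$ is admissible, its contact set is $[1,2]$, and
\[
\bar\nu=\bar y^{(4)}+24=24\cdot\mathbf 1_{[1,2]}\,dt+12\delta_1+12\delta_2\ge0 .
\]
The problem is strictly convex, so its minimizers are unique and
Corollary~\ref{cor:cov} applies. Every nondegenerate compact interval in $(1,2)$
is a curved boundary arc. The $L^2$ error of $y^{\Delta\Delta}$ is $O(h)$ on
uniform grids. It has the exact order $h^{5/6}$ if the step is halved at $t=3/2$,
and the exact order $h^{2/3}$ on the worst time scales. If one substitutes
$y=t^2+z$ in the continuous problem first, the obstacle becomes $z\ge0$, and the
error is $O(h)$ on all time scales.

Curved boundary arcs occur for every $r\ge2$. Take smooth $\chi_1,\chi_2\ge0$ on
$[0,3]$ such that $\chi_1$ vanishes exactly on $[1,2]$ and $\chi_2$ is positive
exactly on $(1,2)$. Put
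\[
\psi=t^2,\qquad\bar y=\psi+\chi_1,\qquad
L=\tfrac12\bigl(y^{\Delta^r}-\bar y^{(r)}(t)\bigr)^2+\chi_2(t)\,y,
\]
with the boundary data of $\bar y$. Then $\bar\nu=\chi_2\,dt$, and all the
hypotheses of Theorem~\ref{thm:lower} hold.


\begin{thebibliography}{99}

\bibitem{BB} P. Bettiol, L. Bourdin, Pontryagin maximum principle for state
constrained optimal sampled-data control problems on time scales, ESAIM Control
Optim. Calc. Var. 27 (2021), Paper 51.

\bibitem{BP} M. Bohner, A. Peterson, Dynamic Equations on Time Scales,
Birkh\"auser, Boston, 2001.

\bibitem{BF} J. F. Bonnans, A. Festa, Error estimates for the Euler
discretization of an optimal control problem with first-order state constraints,
SIAM J. Numer. Anal. 55 (2017) 445--471.

\bibitem{BH} J. F. Bonnans, A. Hermant, Second-order analysis for optimal control
problems with pure state constraints and mixed control-state constraints, Ann.
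Inst. H. Poincar\'e Anal. Non Lin\'eaire 26 (2009) 561--598.

\bibitem{BS} J. F. Bonnans, A. Shapiro, Perturbation Analysis of Optimization
Problems, Springer, New York, 2000.

\bibitem{CV} A. Cabada, D. R. Vivero, Expression of the Lebesgue
$\Delta$-integral on time scales as a usual Lebesgue integral; application to the
calculus of $\Delta$-antiderivatives, Math. Comput. Modelling 43 (2006) 194--207.

\bibitem{DH} A. L. Dontchev, W. W. Hager, The Euler approximation in state
constrained optimal control, Math. Comp. 70 (2001) 173--203.

\bibitem{Eke} I. Ekeland, On the variational principle, J. Math. Anal. Appl. 47
(1974) 324--353.

\bibitem{Falk} R. S. Falk, Error estimates for the approximation of a class of
variational inequalities, Math. Comp. 28 (1974) 963--971.

\bibitem{FP} C. Fefferman, D. H. Phong, On positivity of pseudo-differential
operators, Proc. Nat. Acad. Sci. USA 75 (1978) 4673--4674.

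\bibitem{FMT} R. A. C. Ferreira, A. B. Malinowska, D. F. M. Torres, Optimality
conditions for the calculus of variations with higher-order delta derivatives,
Appl. Math. Lett. 24 (2011) 87--92. arXiv:1008.1504.

\bibitem{FT} R. A. C. Ferreira, D. F. M. Torres, Higher-order calculus of
variations on time scales, in: Mathematical Control Theory and Finance, Springer,
Berlin, 2008, 149--159. arXiv:0706.3141.

\bibitem{Gla} G. Glaeser, Racine carr\'ee d'une fonction diff\'erentiable, Ann.
Inst. Fourier 13 (1963) 203--210.

\bibitem{Her} A. Hermant, Stability analysis of optimal control problems with a
second-order state constraint, SIAM J. Optim. 20 (2009) 104--129.

\bibitem{MT} N. Martins, D. F. M. Torres, Calculus of variations on time scales
with nabla derivatives, Nonlinear Anal. 71 (2009) e763--e773. arXiv:0807.2596.

\bibitem{Rob} H. Robbins, Junction phenomena for optimal control with
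state-variable inequality constraints of third order, J. Optim. Theory Appl. 31
(1980) 85--99.

\end{thebibliography}

\end{document}
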